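# Greedy Is Optimal: The Limits of Attacking Global Similarity Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A party who wants to hide a relationship from link prediction can delete observed edges so that its endpoints look less similar. Zhou, Michalak, Rahwan, Waniek and Vorobeychik proved that an optimal attack of this kind is NP-hard to find for Katz similarity and for average commute time (ACT), even with one target link. They also showed that a greedy attack achieves a $1-1/e$ fraction of the best decrease in Katz similarity.

We strengthen their hardness theorem until it meets this guarantee. For one target link in a simple unweighted network, beating $1-1/e$ by any constant is NP-hard. More generally, greedy is optimal at every constant integer multiple of the budget. The similarity that remains after an attack is NP-hard to approximate within $2^{N^{1-\varepsilon}}$ on $N$-node networks. For ACT, it is NP-hard to tell whether $k$ deletions can multiply the commute time by $1/\varepsilon$, or whether even $k/\varepsilon$ deletions cannot multiply it by more than $1+\varepsilon$. The first and last results use the recent Unique Games Theorem.

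## 1 Introduction

Link prediction infers unobserved relationships in a social network from the observed ones. Similarity-based methods give each pair of nodes a score, and report the pairs that score highly. The *global* scores, such as Katz similarity and average commute time, take every route between the two nodes into account.

People who want a relationship to stay hidden can respond by keeping other edges out of view. Zhou et al. [20] modelled this as budgeted edge deletion. Their main result for global metrics (Theorem 4.4 there) is that minimizing Katz similarity and maximizing ACT are NP-hard for a single target link. That theorem concerns exact optimization, and leaves open whether an efficient attacker can come within one percent of the optimum. On the positive side, their algorithm *Greedy-Katz* secures a $1-1/e$ fraction of the optimal decrease.

We close this gap. We show that it is NP-hard to distinguish networks in which $k$ deletions remove almost all of the Katz similarity of one link from networks in which, for every $b$, any $b$ deletions leave almost an $e^{-b/k}$ fraction of it (Theorem 3.1). This is exactly the curve that Greedy-Katz guarantees. If an attack is judged by the similarity it leaves behind, the problem is hard to approximate within a nearly exponential factor (Theorem 3.6).

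For ACT, we show that an efficient attacker cannot guarantee any fixed relative increase. This holds even when an arbitrarily large constant-factor increase is possible and the budget may be exceeded by any constant factor (Theorem 4.1).

Theorems 3.1 and 4.1 are reductions from Unique Games. The hardness of that problem was conjectured by Khot [11] and proved in a 2026 preprint [16], which we use as a black box. Without [16], these two theorems hold under Khot's conjecture.

**Related Work.** Hardness results for attacks on local metrics appear in [19, 20], and Dey and Medya [3] study the parameterized complexity of such attacks. We know of no earlier inapproximability result for the Katz attack.

The decrease in Katz similarity is a coverage function on walks, and Feige [7] proved that $1-1/e$ is optimal for general coverage. His instances do not embed directly, because two $u$–$v$ walks that meet can be spliced into further $u$–$v$ walks. The same obstacle arises in intercepting a single Markovian evader. Gutfraind, Hagberg and Pan [8] studied the greedy algorithm for that problem, and Johnson and Gutfraind [9] proved it NP-hard.

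The closest work on ACT is by Etesami [6]. He proves that maximizing effective resistance by edge deletion in weighted networks is strongly NP-hard. Under the Exponential Time Hypothesis he also excludes a nearly polynomial approximation factor. His factor is larger than ours, but it needs that stronger hypothesis and concerns algorithms that respect the budget exactly. Neither result implies the other.

Our proofs borrow several ideas.

- Decoding long codes by low-degree influences follows Khot, Kindler, Mossel and O'Donnell [12].
- Storing a cyclic counter in a long code is due to Svensson [18] and Lee [13]. Our ACT network adapts Lee's construction for shortest path interdiction, and we analyze it in the manner of Kahn, Kalai and Linial [10].
- The main new step is Lemma 3.4. It was suggested by Silverstein's theorem on the sector condition [17], the logarithmic variational argument of Donsker and Varadhan [4], and the separation of scales in Cioranescu and Murat [2]. We use no result from these three papers.

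## 2 Problem Formulation

### 2.1 Similarity Metrics

The observed network $G$ is a connected, simple, undirected, unweighted graph on $N$ nodes. The target link is a pair $(u,v)$ of non-adjacent nodes. Its Katz similarity is
$$\mathsf{Katz}=\sum_{l\ge1}\beta^l\cdot\#\{u\text{–}v\text{ walks of length }l\}.$$
Its average commute time is $\mathsf{ACT}=2|E|\cdot\mathsf{ER}(u,v)$, where $\mathsf{ER}$ is effective resistance.

We use two standard descriptions of resistance [5]. By Thomson's principle, $\mathsf{ER}(u,v)$ is the least energy of a unit $u$–$v$ flow. By Dirichlet's principle, it is the maximum of $(p(u)-p(v))^2/\sum_{ab\in E}(p(a)-p(b))^2$ over potentials $p$.

### 2.2 Attack Model

An *attack* is a set $S$ of edges, and the budget is $|S|\le k$. We write $\mathsf{Katz}(S)$ and $\mathsf{ACT}(S)$ for the scores in $G-S$, computed in the component of $u$.

The parameter $\beta$ is part of the input. This is necessary for hardness. Convergence forces all degrees below $\beta^{-2}$, so for fixed $\beta$ either $u$ can be isolated or $k$ is bounded and exhaustive search works.

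Our results hold whether or not $G-S$ is required to be connected. The reason is the following *restoration step*. Suppose $u$ and $v$ are connected in $G-S$. Put back, one at a time, deleted edges that join different components. This makes the network connected and creates no new simple $u$–$v$ path.

A *bundle of width $b$* between two nodes consists of $b$ paths of length two, each with its own new middle node.

### 2.3 Unique Games

A *game* has a vertex set $W$ and a label set $[L]$. Each vertex $w$ has $m$ outgoing *darts* $(w,w',\pi)$, where $\pi$ is a permutation of $[L]$. The multiset of darts is invariant under the reversal $(w,w',\pi)\mapsto(w',w,\pi^{-1})$, and loops carry the identity. A labeling $\lambda:W\to[L]$ satisfies a dart if $\lambda(w')=\pi(\lambda(w))$. The *value* of the game is the largest fraction of darts that a labeling satisfies.

**Theorem 2.1 (Unique Games Theorem [16]).** *For every $\eta\in(0,1/2)$ there is an $L$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.*

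The theorem is stated in [16] for simple bipartite constraint graphs. To obtain the regular form above, take such an instance with error $\eta/2$ and $m_0$ constraints, and put $m=\lceil 2m_0/\eta\rceil$. Replace each $w$ by $\deg w$ copies. Repeat each constraint $ww'$ exactly $\lfloor m/(\deg w\deg w')\rfloor$ times between each pair of copies. All degrees now lie in $[m-m_0,m]$, and we pad them to $m$ with loops.

Each old constraint accounts for at most a $1/m_0$ fraction of the darts, and the loops for at most $\eta/2$. Copying labels preserves the first case. Reading each label from a random copy shows that the value is at most $\eta$ in the second.

Fix an integer $K\ge2$ and let $\Omega=W\times\mathbb Z_K^L$. Expectations, inner products and norms use the uniform distribution, and $\|\cdot\|=\|\cdot\|_2$. Let $\mathbf e_i$ be the $i$th unit vector, and define $\pi x$ by $(\pi x)_{\pi(i)}=x_i$. Put
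$$\partial_if(w,x)=f(w,x+\mathbf e_i)-f(w,x),\qquad Uf(w,x)=\mathbb E_{(w,w',\pi)}\,f(w',\pi x),$$
where the average is over the darts leaving $w$. The matrix $U$ is symmetric and stochastic.

The *degree* of a character $\chi$ of $\mathbb Z_K^L$ is the number of $i$ with $\chi(\mathbf e_i)\ne1$. For each such $i$,
$$4/K\le|1-\chi(\mathbf e_i)|\le2.\tag{1}$$
We write $f=f^{\le d}+f^{>d}$ for the decomposition of $f$ by degree in $x$. The hypercontractive inequality [15, Chapter 10] states that every real function $F$ of degree at most $d$ on $\mathbb Z_K^L$ satisfies
$$\mathbb E F^4\le(9K)^d\,(\mathbb EF^2)^2.\tag{2}$$
Let $\mathrm{Inf}_i(f,w)=\mathbb E_x(\partial_if^{\le d}(w,x))^2$. If $0\le f\le1$, then (1) and Parseval's identity give
$$\textstyle\sum_i\mathrm{Inf}_i(f,w)\le4d.\tag{3}$$

The next lemma is the only property of low-value games that we need.

**Lemma 2.2.** *If the game has value at most $\eta$, then for all $f:\Omega\to[0,1]$ and $d\ge1$,*
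$$\sum_i\|\partial_if^{\le d}\|_4^4\le4d(9K)^d\big(32d\eta+16\langle f,(I-U)f\rangle\big).$$

*Proof.* Let $i_w$ maximize $\mathrm{Inf}_i(Uf,w)$. By convexity,
$$\mathrm{Inf}_{i_w}(Uf,w)\le\mathbb E_{(w,w',\pi)}\mathrm{Inf}_{\pi(i_w)}(f,w').$$
Label the vertices independently. At $w$, put probability $1/2$ on $i_w$ and a further $\mathrm{Inf}_i(f,w)/(8d)$ on each $i$, and place the rest arbitrarily. This is possible by (3).

A dart is satisfied with probability at least $\mathrm{Inf}_{\pi(i_w)}(f,w')/(16d)$. This includes loops, which are always satisfied. Hence $\mathbb E_w\max_i\mathrm{Inf}_i(Uf,w)\le16d\eta$.

Next, $\mathrm{Inf}_i(f,w)\le2\,\mathrm{Inf}_i(Uf,w)+8\,\mathbb E_x(f-Uf)^2(w,x)$. Since the spectrum of $I-U$ lies in $[0,2]$, we also have $\|f-Uf\|^2\le2\langle f,(I-U)f\rangle$. Therefore
$$\mathbb E_w\max_i\mathrm{Inf}_i(f,w)\le32d\eta+16\langle f,(I-U)f\rangle.$$
By (2) and (3), the sum in the lemma is at most $4d(9K)^d$ times the left side. ∎

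## 3 Attacking Katz Similarity

### 3.1 Hardness Result

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ it is NP-hard, given $G$, a single target link and $k\ge1$, to distinguish the following cases.*

- ***Yes:** some attack $S$ with $|S|\le k$ keeps $G$ connected and has $\mathsf{Katz}(S)\le\varepsilon\,\mathsf{Katz}(\emptyset)$.*
- ***No:** every attack $S$, of any size, has $\mathsf{Katz}(S)\ge(e^{-|S|/k}-\varepsilon)\,\mathsf{Katz}(\emptyset)$.*

*In both cases the inequality holds for all $\beta\in(0,1/N]$.*

We first turn a game into a Markov chain in which certain transitions can be blocked. A good labeling reveals a counter that lets the attacker intercept nearly every run. Without one, the attacker can do essentially no better than if interceptions were independent. We then build a network whose shortest $u$–$v$ paths represent the runs of the chain.

### 3.2 A Markov Chain

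Define $s_1,s_2,\dots$ by
$$1-\sqrt{1-y}=\sum_{n\ge1}s_ny^n\qquad(|y|\le1).$$
These are positive rationals that sum to one, known as the Sibuya distribution.

Let $B$ and $Q$ be positive integers, and put $\Lambda=2(L+B)$. The state space is $\mathcal X=\Omega\times\mathbb Z_Q$. In a state $z=(w,x,\tau)$ we call $\tau$ the *clock*, and we write $z+\mathbf e_i=(w,x+\mathbf e_i,\tau)$.

A *step* begins with one of the following moves.

- For each $i\in[L]$, with probability $1/\Lambda$, move to $z+\mathbf e_i$. This is the *increment* $(z,i)$.
- With probability $B/\Lambda$, draw $n$ from $(s_n)$ and apply $n$ transitions of $U$ to $(w,x)$. This is a *game move*.
- With the remaining probability $1/2$, stay in place.

The step ends by drawing a fresh $n$ from $(s_n)$ and adding it to the clock. The clock will make the final construction acyclic. Its heavy-tailed advances keep the attacker from using it to count steps.

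A *phase* repeatedly either stops, with probability $1/(\Lambda+1)$, or takes a step. It therefore takes $\Lambda$ steps on average. A *run* starts at a uniform state and performs $K$ phases in succession.

For $T\subseteq[K]\times\mathcal X\times[L]$, let $\mathrm{surv}(T)$ be the probability that, for every $(j,z,i)\in T$, the run avoids the increment $(z,i)$ during phase $j$. Put $k=|\mathcal X|$.

**Lemma 3.2.** *If the game has value at least $1-\eta$, then some $T$ with $|T|=k$ has*
$$\mathrm{surv}(T)\le\sqrt{2/K}+KB\sum_ns_n\min(1,n\eta).$$

*Proof.* Let $\lambda$ be an optimal labeling, and call $x_{\lambda(w)}\in\{0,\dots,K-1\}$ the *counter*. An increment is *marked* if $i=\lambda(w)$. Let $T$ consist, in every phase, of the marked increments at which the counter equals $K-1$. Then $|T|=K\cdot|\mathcal X|/K=k$.

A run makes $KB$ game moves on average. Given the types and lengths of all moves, each traversed dart is uniform. So the second term bounds the probability of traversing an unsatisfied dart. If none is traversed, the counter changes only at marked increments, where it rises by one.

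At each opportunity, a marked increment and the end of the phase both have probability $1/(\Lambda+1)$. The number $Z$ of marked increments is thus a sum of $K$ independent geometric variables of mean 1 and variance 2. The initial counter is uniform and independent of $Z$. To survive, the run needs their sum to be at most $K-1$. This has probability
$$\mathbb E(1-Z/K)_+\le\sqrt{\operatorname{Var}Z}/K=\sqrt{2/K}.\qquad∎$$

### 3.3 Bound Analysis

We now turn to games of low value. Let $\Theta$ be the operator that advances the clock by one, and let $C=\sum_ns_n\Theta^n$. Define
$$A_1=-\sum_i\partial_i,\qquad A_2=B\Big(I-\sum_ns_nU^n\Big)=B\sqrt{I-U},\qquad A_3=\Lambda(I-C).$$
A move has transition matrix $M=I-(A_1+A_2)/\Lambda$. A step has the doubly stochastic matrix $P=MC$. Put
$$A=\Lambda(I-P)=A_1+A_2+MA_3.$$

The operators $A_1$, $U$, $\Theta$ and the projections onto each degree are normal. They commute, because $A_1$ and the degree are invariant under permutations of coordinates. Fix a common orthonormal eigenbasis. For a basis vector, let $a,a_1,a_2,a_3$ be the eigenvalues of $A,A_1,A_2,A_3$, and put $\rho=|a_1|+|a_2|+|a_3|$.

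The eigenvalues lie in a sector that depends only on $K$.

**Lemma 3.3.** *For a basis vector of degree $s$,*
$$|a|\le\rho\le6K\operatorname{Re}a\qquad\text{and}\qquad6\operatorname{Re}a\ge\operatorname{Re}a_1\ge8s/K^2.$$

*Proof.* We have $a_1=\sum_i(1-\chi(\mathbf e_i))$ for some character $\chi$ of degree $s$. For $|\zeta|=1$ we have $\operatorname{Re}(1-\zeta)=|1-\zeta|^2/2$. So (1) gives $\operatorname{Re}a_1\ge8s/K^2$ and $|a_1|\le K\operatorname{Re}a_1$. Also $a_2\ge0$.

Write $a_3=\Lambda\sigma$, where $\sigma=\sqrt{1-\zeta}$ and $|\zeta|=1$. Since $\operatorname{Re}(1-\zeta)\ge0$, we have $|\sigma|\le\sqrt2\operatorname{Re}\sigma$. From $|1-\sigma^2|=1$ we get $|\sigma|^4=2\operatorname{Re}(\sigma^2)\le2(\operatorname{Re}\sigma)^2$. The eigenvalue $\kappa=1-\sigma$ of $C$ therefore satisfies
$$|\kappa|^2\le1-(2-\sqrt2)\operatorname{Re}\sigma\le1-\operatorname{Re}a_3/(2\Lambda).$$

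Let $y=a_1+a_2$. The matrix $2M-I$ is stochastic, so $|1-2y/\Lambda|\le1$, that is, $|y|^2\le\Lambda\operatorname{Re}y$. Hence the eigenvalue $\mu=1-y/\Lambda$ of $M$ satisfies $|\mu|^2\le1-\operatorname{Re}y/\Lambda$. It follows that
$$\operatorname{Re}a\ge\frac\Lambda2\big(1-|\mu\kappa|^2\big)\ge\max\Big(\frac{\operatorname{Re}y}2,\frac{\operatorname{Re}a_3}4\Big)\ge\frac{\operatorname{Re}a_1+a_2+\operatorname{Re}a_3}6\ge\frac\rho{6K}.$$
Finally, $|a|\le\rho$ because $|\mu|\le1$. ∎

For a real function $F$ with coefficients $\hat F$ in the eigenbasis, put $\|F\|_A^2=\sum\rho|\hat F|^2$. Lemma 3.3 gives
$$|\langle F,AF'\rangle|\le\|F\|_A\|F'\|_A,\qquad\|F\|_A^2\le6K\langle F,AF\rangle.\tag{4}$$

The key lemma says that one phase lowers the average logarithm of the survival probability by little more than the budget spent in that phase.

**Lemma 3.4.** *Fix $K\ge2$, $c\ge1$ and $\delta,\theta\in(0,1)$. There are $B$ and $\eta_0>0$, depending only on these four numbers, such that the following holds for all $L$, all $Q$ and every game of value at most $\eta_0$.*

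*Let $T\subseteq\mathcal X\times[L]$ with $|T|\le ck$, and let $g:\mathcal X\to[0,1]$. Run one phase from $z$. Its payoff is $0$ if it makes an increment in $T$, and otherwise is the value of $g$ at its final state. If $h(z)$ is the expected payoff, then*
$$\mathbb E\ln(h+\delta)\ge\mathbb E\ln(g+\delta)-|T|/k-\theta.$$

*Proof.* Constants in $O(\cdot)$ depend only on $K,c,\delta$. For an arbitrary $\alpha\in(0,1)$ we prove the inequality with $O(\alpha)$ in place of $\theta$, which suffices.

Let $p=\lceil\alpha^{-2}\rceil$ and $t_1=\alpha^2$. For $l=1,\dots,p$, choose an integer $d_l\ge1$ and then $t_{l+1}\in(0,t_l)$ so that
$$2ye^{-t_ly/3}\le\alpha^2\ \text{ for all }y\ge8d_l/K^2,\qquad\big(t_l^{-1}+d_l(9K)^{d_l}\big)\sqrt{t_{l+1}}\le\alpha.\tag{5}$$
Then choose $B$ and $\eta_0$ so that, for all $l\le p$,
$$d_l^2(9K)^{d_l}\Big(\eta_0+\frac1{t_l^2B}\Big)\le\alpha^4.\tag{6}$$

Conditioning on the first event of the phase gives $(\Lambda+1)h=g+\Lambda Ph-\nu$. Equivalently,
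$$g-h=Ah+\nu,\qquad\text{where }\ \nu(z)=\sum_i\mathbf 1_T(z,i)\,(Ch)(z+\mathbf e_i)\ge0.\tag{7}$$
Since $0\le g,h\le1$, this implies $Ah\le1$ pointwise. It also implies $\sum|\hat h|^2\operatorname{Re}a=\langle h,Ah\rangle\le1$.

*Step 1: choosing a scale.* Let $f_t=e^{-tA}h$. The matrix $e^{-tA}$ is doubly stochastic, so $0\le f_t\le1$. Moreover,
$$h-f_t=\int_0^te^{-sA}Ah\,ds\le t\ \text{ pointwise},\qquad\|h-f_t\|^2\le12Kt.\tag{8}$$
The second bound uses $|1-e^{-ta}|^2\le2t|a|$ and Lemma 3.3.

For each eigenvalue $a$,
$$\sum_{l\le p}|e^{-t_la}-e^{-t_{l+1}a}|^2\le2\int_0^\infty|a|e^{-t\operatorname{Re}a}\,dt\le12K.$$
Hence $\sum_{l\le p}\|f_{t_l}-f_{t_{l+1}}\|_A^2\le12K\|h\|_A^2\le72K^2$. Fix an $l$ for which the summand is smallest, and write
$$t=t_l,\quad d=d_l,\quad f=f_t,\quad f'=f_{t_{l+1}},\quad r=h-f',\quad\varphi=\frac1{f+\delta}.$$
Then
$$\|f'-f\|_A=O(\alpha),\qquad\|A_jf\|=O(1/t)\quad(j=1,2,3),\qquad\sum_i\|\partial_if^{>d}\|^2\le\alpha^2.\tag{9}$$
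The second bound holds because $\rho e^{-t\operatorname{Re}a}\le6K/t$. The third follows from the identity $\sum_i\|\partial_iF\|^2=2\langle F,A_1F\rangle$, Lemma 3.3 and (5).

By (5) and (8) we also have
$$\|h-f\|=O(\alpha),\qquad|r|\le1,\qquad\big(t^{-1}+d(9K)^d\big)\|r\|=O(\alpha).\tag{10}$$
We will take the inner product of (7) with $\varphi$.

*Step 2: $\langle\varphi,Ah\rangle\le O(\alpha)$.* Split $h=f+(f'-f)+r$.

Let $z$ be uniform and let $z'$ be the state one step later, which is also uniform. By concavity of the logarithm,
$$\langle\varphi,Af\rangle=\Lambda\,\mathbb E\,\frac{f(z)-f(z')}{f(z)+\delta}\le\Lambda\,\mathbb E\big[\ln(f(z)+\delta)-\ln(f(z')+\delta)\big]=0.$$

For any doubly stochastic $\Pi$, the form $\langle F,(I-\Pi)F\rangle$ is half the mean squared change of $F$ over one transition of $\Pi$. Since $\varphi$ is a $\delta^{-2}$-Lipschitz function of $f$,
$$\langle\varphi,(I-\Pi)\varphi\rangle\le\delta^{-4}\langle f,(I-\Pi)f\rangle.\tag{11}$$
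Take $\Pi=P$, and note that $\langle f,Af\rangle\le\langle h,Ah\rangle\le1$. By (4), $\|\varphi\|_A=O(1)$. Then (4) and (9) give $|\langle\varphi,A(f'-f)\rangle|=O(\alpha)$.

It remains to bound $\langle\varphi,Ar\rangle$. Comparing eigenvalues, and using $|1-\zeta|=\sqrt2\sqrt{1-\operatorname{Re}\zeta}$ for $|\zeta|=1$, we find
$$A_2^*A_2=B^2(I-U),\qquad A_3^*A_3=\sqrt2\,\Lambda^2\Big(I-\sum_ns_n\Big(\frac{\Theta+\Theta^{-1}}2\Big)^n\Big).$$
So (11) applies to both operators, and $\|A_j\varphi\|\le\delta^{-2}\|A_jf\|=O(1/t)$ for $j=2,3$. These operators are normal and commute with the contraction $M$. Hence (10) yields
$$|\langle\varphi,(A_2+MA_3)r\rangle|=O(\|r\|/t)=O(\alpha).$$

For $A_1$, Taylor's theorem gives
$$A_1^*\varphi(z)=\sum_i\big(\varphi(z)-\varphi(z-\mathbf e_i)\big)=-\frac{A_1^*f(z)}{(f(z)+\delta)^2}+O\Big(\sum_i\big(\partial_if(z-\mathbf e_i)\big)^2\Big).$$
As $\|A_1^*f\|=\|A_1f\|$, the first term contributes $O(\|r\|/t)$ to $\langle A_1^*\varphi,r\rangle$.

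In the second term, use $(\partial_if)^2\le2(\partial_if^{\le d})^2+2(\partial_if^{>d})^2$. For the low-degree part, fix $w$ and $\tau$ and apply Cauchy–Schwarz, (2) and (3). For the high-degree part, use $|r|\le1$ and (9). This gives
$$\mathbb E_z\,|r(z)|\sum_i\big(\partial_if(z-\mathbf e_i)\big)^2\le8d(9K)^{d/2}\|r\|+2\alpha^2.$$
By (10), both contributions are $O(\alpha)$.

*Step 3: $\langle\varphi,\nu\rangle\le|T|/k+O(\alpha)$.* This is where the value of the game enters. By (8), $Ch\le Cf+t$. Therefore
$$\varphi(z)\,(Ch)(z+\mathbf e_i)\le1+\frac1\delta\Big(t+|\partial_if^{\le d}(z)|+|\partial_if^{>d}(z)|+|Cf-f|(z+\mathbf e_i)\Big).$$
Multiply by $\mathbf 1_T(z,i)$, sum over $i$, and average over $z$. The total mass is $\mathbb E_z\sum_i\mathbf 1_T(z,i)=|T|/k\le c$. Hölder's inequality gives
$$\langle\varphi,\nu\rangle\le\frac{|T|}k+O\bigg(t+\Big(\sum_i\|\partial_if^{\le d}\|_4^4\Big)^{1/4}+\Big(\sum_i\|\partial_if^{>d}\|^2\Big)^{1/2}+\sqrt L\,\|Cf-f\|\bigg).$$
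The first and third error terms are at most $\alpha$.

For the second, (9) gives $\langle f,(I-U)f\rangle=\|A_2f\|^2/B^2=O(t^{-2}B^{-2})$. Apply Lemma 2.2 at each clock value and average. By (6), the sum of fourth powers is $O(\alpha^4)$.

The fourth error term equals $\sqrt L\,\|A_3f\|/\Lambda=O(1/(t\sqrt B))$, which is $O(\alpha)$ by (6).

*Step 4: conclusion.* By (7) and Steps 2 and 3, $\langle\varphi,g-h\rangle\le|T|/k+O(\alpha)$. Concavity and $\|h-f\|=O(\alpha)$ now give
$$\mathbb E\ln(g+\delta)\le\mathbb E\ln(f+\delta)+\langle\varphi,g-f\rangle\le\mathbb E\ln(h+\delta)+|T|/k+O(\alpha).\qquad∎$$

### 3.4 Constructing the Network

*Proof of Theorem 3.1.* Put $\delta=\varepsilon/5$, $c=\lceil\ln(1/\varepsilon)\rceil$, $K=\lceil2/\delta^2\rceil$ and $\theta=\delta/K$. Take $B$ and $\eta_0$ from Lemma 3.4. Choose $\eta\le\min(\eta_0,1/3)$ so small that $KB\sum_ns_n\min(1,n\eta)\le\delta$. We reduce from Theorem 2.1 with this $\eta$, which fixes $L$.

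If the value is at least $1-\eta$, Lemma 3.2 gives a set $T^*$ with $|T^*|=k$ and $\mathrm{surv}(T^*)\le2\delta$.

Suppose the value is at most $\eta$, and let $|T|\le ck$. Let $h_j(z)$ be the probability of surviving phases $j,\dots,K$ from $z$, with $h_{K+1}=1$. Apply Lemma 3.4 to each pair $(h_j,h_{j+1})$ and add the inequalities. With Jensen's inequality we obtain
$$\ln(\mathrm{surv}(T)+\delta)\ge\mathbb E\ln(h_1+\delta)\ge-|T|/k-\delta,$$
and so
$$\mathrm{surv}(T)\ge e^{-|T|/k}-2\delta.\tag{12}$$

Call a run *regular* if all its draws from $(s_n)$ are at most $n_0$ and its clock, viewed in $\{0,\dots,Q-1\}$, never wraps around. A run takes $K\Lambda$ steps on average, and the clock is uniform before each of them. So a run is irregular with probability at most
$$2K\Lambda\sum_{n>n_0}s_n+K\Lambda n_0/Q.$$
Choose constants $n_0$ and then $Q$ to make this at most $\delta$.

We represent the regular runs by a weighted acyclic digraph, in which parallel arcs are allowed. It has a source $u$, a sink $v$, and nodes $(j,z)$ and $(j,z)'$ for $j\in[K]$ and $z\in\mathcal X$. We read $(K+1,z)$ as $v$. The arcs are as follows.

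- $u\to(1,z)$ has weight $1/|\mathcal X|$.
- $(j,z)\to(j+1,z)$ has weight $1/(\Lambda+1)$.
- $(j,z)\to(j,z+\mathbf e_i)'$ has weight $1/(\Lambda+1)$. These arcs are *exposed*, and we identify them with the triples $(j,z,i)$. All other arcs are *ordinary*.
- $(j,z)\to(j,y)'$ has as its weight the probability that a step is taken and its move leads from $z$ to $y$, either by staying or by a game move with $n\le n_0$. Arcs of weight zero are omitted.
- $(j,w,x,\tau)'\to(j,w,x,\tau+n)$ has weight $s_n$, for $n\le n_0$ and $\tau+n<Q$.

All weights have a common denominator $q$ of polynomial magnitude. The weight of a path is the product of its arc weights. Let $\mathrm{wt}(T)$ be the total weight of the $u$–$v$ paths that avoid $T$. Then
$$\mathrm{surv}(T)-\delta\le\mathrm{wt}(T)\le\mathrm{surv}(T).\tag{13}$$

Give $(j,z)$ the height $j+2\tau$ and $(j,z)'$ the height $j+2\tau+1$. Give $u$ height $0$ and $v$ the constant height $D=K+2Q$. Heights increase along every arc.

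Let $Y=q\lceil ck/\delta\rceil$. The undirected network $G$ is built in three steps.

- Replace each arc of weight $\omega$ that gains height $b$ by $3b$ bundles in series.
- On an ordinary arc, give the first bundle width $\omega Y$. On an exposed arc, give the first two bundles widths $\omega Y^2$ and $1$. Give every other bundle width $Y$. In both cases the widths multiply to $\omega Y^{3b}$.
- Attach a pendant path to $u$, long enough that $N\ge2\Delta^{6D+1}/\delta$, where $\Delta$ is the maximum degree of the resulting graph.

The graph $G$ is simple and connected. It has polynomial size because $D$ is constant.

Every $u$–$v$ walk has length at least $6D$. Those of length exactly $6D$ are the simple paths that follow arcs forward. Let $n(S)$ be the number of these that avoid $S$. Let $T(S)$ be the set of exposed arcs whose second bundle meets $S$, so that $|T(S)|\le|S|$. All other bundles have width at least $Y/q$. Hence
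$$\mathrm{wt}(T(S))-\frac{q|S|}Y\le\frac{n(S)}{Y^{3D}}\le\mathrm{wt}(T(S)).\tag{14}$$

For $\beta\le1/N$, longer walks contribute at most $\sum_{l>6D}(\beta\Delta)^l\le2(\beta\Delta)^{6D+1}\le\delta\beta^{6D}$. The normalized score $F(S)=\mathsf{Katz}(S)/(\beta^{6D}Y^{3D})$ therefore satisfies
$$n(S)/Y^{3D}\le F(S)\le n(S)/Y^{3D}+\delta.\tag{15}$$
In particular, $1-\delta\le F(\emptyset)\le1+\delta$.

First, suppose the value is at least $1-\eta$. Delete one edge from the second bundle of each arc in $T^*$. The nodes $u$ and $v$ remain connected through ordinary arcs. So the restoration step makes the network connected without changing $n(S)$. By (13)–(15), the resulting attack has $F(S)\le3\delta\le\varepsilon F(\emptyset)$.

Second, suppose the value is at most $\eta$. If $|S|>ck$, then $e^{-|S|/k}<\varepsilon$ and there is nothing to prove. Otherwise (12)–(15) give $F(S)\ge e^{-|S|/k}-4\delta$. Hence $F(S)/F(\emptyset)\ge e^{-|S|/k}-5\delta$, as required. ∎

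### 3.5 Consequences for Practical Attacks

Let $\mathrm{OPT}_k$ be the largest decrease $\mathsf{Katz}(\emptyset)-\mathsf{Katz}(S)$ over attacks with $|S|\le k$. The decrease is monotone and submodular in $S$ [20]. By the standard greedy analysis [14], $ck$ rounds of Greedy-Katz therefore achieve at least $(1-e^{-c})\mathrm{OPT}_k$. This cannot be improved.

**Corollary 3.5.** *Fix an integer $c\ge1$ and $\gamma\in(0,e^{-c})$. Unless P = NP, no polynomial-time algorithm that deletes at most $ck$ edges always decreases Katz similarity by $(1-e^{-c}+\gamma)\mathrm{OPT}_k$, even for one target link. In particular, the optimal approximation ratio is $1-1/e$.*

*Proof.* Apply Theorem 3.1 with $\varepsilon=\gamma/3$ and $\beta=1/N$. In the Yes case, such an algorithm removes at least a $1-e^{-c}+2\varepsilon$ fraction of the similarity. In the No case, it removes at most a $1-e^{-c}+\varepsilon$ fraction. Katz similarity can be computed exactly by matrix inversion, so the algorithm would distinguish the two cases. ∎

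By (12)–(14), the same threshold holds for intercepting a uniformly random shortest $u$–$v$ path. Such a path is a Markov chain. So $1-1/e$ is also optimal for edge interdiction of a single Markovian evader [8, 9].

The greedy guarantee concerns the similarity removed. For the similarity that remains, a much simpler argument, which does not use Unique Games, excludes any useful guarantee.

**Theorem 3.6.** *For every $\varepsilon>0$, it is NP-hard to approximate $\min_{|S|\le k}\mathsf{Katz}(S)$ within a factor $2^{N^{1-\varepsilon}}$. This holds for one target link, with $\beta=1/N$, on instances where the minimum is positive.*

*Proof.* Baier et al. [1] proved that it is NP-hard to decide whether $k$ edge deletions can destroy all $u$–$v$ paths of length at most 4 in an undirected graph. We may assume that the graph is connected. We may also assume that $k$ is smaller than the minimum $u$–$v$ cut, since otherwise the answer is yes.

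Let $n$ be the number of nodes plus edges. Replace each edge by a path of $q=n^p$ edges, for a constant integer $p\ge7$. Then $q\le N\le nq$, all degrees are at most $n$, and $\beta n^5\le1/4$.

In a no-instance, every attack leaves a path of length at most $4q$, so $\mathsf{Katz}(S)\ge\beta^{4q}$. In a yes-instance, some attack leaves $u$ and $v$ at distance at least $5q$, and the restoration step preserves this. For that attack,
$$\mathsf{Katz}(S)\le2(\beta n)^{5q}\le2\cdot4^{-q}\beta^{4q}.$$
The gap exceeds $2^q$, and $q\ge N^{p/(p+1)}\ge N^{1-\varepsilon}$ for large $p$. ∎

The exponent is nearly best possible. For $\beta=1/N$, every positive Katz score lies in $[N^{-N},N]$. So an attacker achieves the factor $2^{O(N\log N)}$ by deleting a minimum cut if it is affordable, and deleting nothing otherwise.

## 4 Attacking ACT

No guarantee like that of Greedy-Katz is possible for commute time.

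**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ it is NP-hard, given $G$, a single target link and $k$, to distinguish the following cases.*

- ***Yes:** some attack $S$ with $|S|\le k$ keeps $G$ connected and has $\mathsf{ACT}(S)\ge\max(2,1/\varepsilon)\,\mathsf{ACT}(\emptyset)$.*
- ***No:** every attack $S$ with $|S|\le k/\varepsilon$ leaves $u$ and $v$ connected and has $\mathsf{ACT}(S)\le(1+\varepsilon)\,\mathsf{ACT}(\emptyset)$.*

*Proof.* We may assume that $c=1/\varepsilon$ is an integer and $c\ge2$. Put $J=600c^2$ and $K=2c(J+1)$. We reduce from Theorem 2.1. An integer $B$ and an error $\eta\le1/B$, both depending only on $c$, are chosen below.

Take layers $\{j\}\times\Omega$ for $0\le j\le2K$. Merge layer $0$ into one node $u$, and layer $2K$ into one node $v_0$. Let $\mathbf 1$ be the all-ones vector, and add the following bundles.

- For $0\le j<2K$, a *diagonal* bundle of width $Km$ joins $(j,w,x)$ to $(j+1,w,x+\mathbf 1)$.
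- For $0<j<2K$ and each $i$, a *coordinate* bundle of width $m$ joins $(j,w,x)$ to $(j,w,x+\mathbf e_i)$.
- For $0<j<2K$ and each non-loop dart $(w,w',\pi)$, a *game* bundle of width $B$ joins $(j,w,x)$ to $(j,w',\pi x)$.

Let $R$ be the total number of edges in these bundles. Put $k=6Km|\Omega|$ and $Y=4c^2k$. A *cable of resistance $b$* consists of $Y$ internally disjoint paths of length $bY$. Add the following cables.

- For $0\le j<2K$, a cable of resistance $R|\Omega|$ joins $(j,w,x)$ to $(j+1,w,x)$.
- A final cable of resistance $JR$ joins $v_0$ to a new node $v$.

The network is simple, connected and of polynomial size. The diagonal bundles contain a $u$–$v_0$ path, so before any attack
$$JR\le\mathsf{ER}(u,v)\le(J+1)R.\tag{16}$$

First, suppose a labeling $\lambda$ satisfies at least a $1-\eta$ fraction of the darts. Delete one edge from each path of

- the diagonal bundles with $x_{\lambda(w)}=K-1$,
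- the coordinate bundles with $i=\lambda(w)$, and
- the game bundles of unsatisfied darts.

Each class costs at most $2Km|\Omega|$ deletions, so the total is at most $k$. The cables keep the network connected.

Give $(j,w,x)$ the potential $j-x_{\lambda(w)}$, truncated to $[0,K]$. It equals $0$ at $u$ and $K$ at $v_0$, and it agrees at the two ends of each intact bundle. Give each middle node of a bundle the potential of its remaining neighbors, and interpolate linearly along cables.

For each $(w,x)$, exactly $K$ cables have potential difference 1, and the others have difference 0. The energy is therefore $K/R$, and Dirichlet's principle gives $\mathsf{ER}(u,v_0)\ge KR$. At least half of all edges remain. By (16), ACT has grown by a factor of at least $K/(2(J+1))=c$.

Second, suppose the value is at most $\eta$, and let $|S|\le ck$. Call a bundle *broken* if $S$ meets all its paths. In a layer $0<j<2K$, the *clusters* are the classes of nodes connected by unbroken bundles within that layer.

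Let $f:\Omega\to\{0,1\}$ be constant on the clusters of one layer. At most $ck/m$ coordinate bundles and $ck/B$ game bundles are broken. Hence
$$\sum_i\Pr[\partial_if\ne0]\le6cK,\qquad\langle f,(I-U)f\rangle\le3cK/B.$$
By (1), Parseval's identity and Hölder's inequality,
$$\mathbb E_w\operatorname{Var}_xf\le\frac{K^2}{16}\Big(\sum_i\langle\partial_if,\partial_if^{\le d}\rangle+\frac{6cK}d\Big)\le\frac{K^2}{16}\bigg((6cK)^{3/4}\Big(\sum_i\|\partial_if^{\le d}\|_4^4\Big)^{1/4}+\frac{6cK}d\bigg).$$
Choose $d$ large, then $B$ large, then $\eta$ small. By Lemma 2.2, this makes the right side at most $1/(128K)$.

Now color the clusters by independent fair bits. The mean of the left side is one quarter of the probability that $(j,w,x)$ and $(j,w,x')$ lie in different clusters, for independent uniform $w,x,x'$. That probability is thus at most $1/(32K)$.

For each $j$ and $w$, take a largest set of points $x$ for which the nodes $(j,w,x)$ share a cluster. On average over $w$, it misses at most a $1/(32K)$ fraction of $\mathbb Z_K^L$. Let $X_w$ be the intersection of these sets over $0<j<2K$. On average, $X_w$ misses at most a $1/16$ fraction.

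Call $j$ *blocked at $w$* if at least half of the diagonal bundles from $(j,w,\cdot)$ to layer $j+1$ are broken. At most $6c|\Omega|$ diagonal bundles are broken in all, so the average number of blocked indices is at most $12c$. Call $w$ *good* if $X_w$ has density at least $3/4$ and at most $48c$ indices are blocked at $w$. By Markov's inequality, at least half of all $w$ are good.

Let $w$ be good and let $j$ be unblocked at $w$. At least half of all $x$ have both $x$ and $x+\mathbf 1$ in $X_w$, so one of them has an unbroken diagonal bundle. Hence, for every $y\in X_w$, unbroken bundles connect $(j,w,y)$ to $(j+1,w,y)$.

Choose a good $w$ uniformly, and then $y\in X_w$ uniformly. Travel from $u$ to $v_0$ through the nodes $(j,w,y)$. At an unblocked index, use bundles. At a blocked index, use a uniformly chosen intact path of the cable; at least $Y/2$ of its paths are intact. Erase loops and average the resulting paths to obtain a unit flow.

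Each bundle edge carries at most 1. Each cable edge carries at most
$$\frac2{|W|}\cdot\frac4{3K^L}\cdot\frac2Y\le\frac6{|\Omega|Y},$$
and each path has at most $48cR|\Omega|Y$ cable edges. By Thomson's principle,
$$\mathsf{ER}(u,v_0)\le R+288cR\le\frac{JR}{2c}.$$

The final cable loses at most $Y/(4c)$ paths, so its resistance is at most $(1+\frac1{2c})JR$. Thus $\mathsf{ER}(u,v)\le(1+\varepsilon)JR$ after the attack. The number of edges has not increased, so (16) completes the proof. ∎

## 5 Conclusion

We have determined how well an efficient attacker can decrease the Katz similarity of a target link. The optimal ratio is $1-1/e$, it becomes $1-e^{-c}$ with $c$ times the budget, and Greedy-Katz attains both. One target link is thus as hard to attack as arbitrarily many. The similarity that remains cannot be approximated within $2^{N^{1-\varepsilon}}$.

For ACT, neither the commute time nor its increase has a constant-factor approximation unless P = NP, even with any constant multiple of the budget. The exact growth of the best ratio for ACT with the size of the network remains open.
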